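\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=25mm,bottom=30mm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Herm}{\mathbb H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\fr}[1]{\mathfrak{#1}}

\begin{document}

\title[Identifiability of diffusive SMEs]{Identifiability of Diffusive Stochastic Master Equations from the Measurement Record}
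\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine exactly when two ergodic diffusive stochastic master equations, possibly of different dimensions, produce measurement records with the same law. Apart from scalar terms, the complete invariant is the noncompact part of the real Lie algebra generated by the coefficients, together with its generators and its highest restricted weight. We list all ergodic systems that share a given invariant. For a generic system, one homodyne detector determines the Hamiltonian, the measurement operator, the initial state and its own efficiency, up to a unitary or antiunitary change of frame and imaginary scalar shifts. In general, however, the record does not even determine the dimension: a spin-one particle and a certain four-level atom are indistinguishable. We also compute the null space of the Fisher information, and show that a fixed number of time bins suffices to estimate all regular parameters at the rate $N^{-1/2}$ from $N$ records.
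\end{abstract}

\maketitle

\section{Introduction}

Let a $d$-level quantum system be monitored through $r$ homodyne channels during $[0,T]$. Its conditional state solves
\begin{equation}\label{eq:sme}
 d\rho_t=\cL(\rho_t)\,dt+\sum_{k=1}^r\bigl(L_k\rho_t+\rho_tL_k^*-\Tr(L_k\rho_t+\rho_tL_k^*)\rho_t\bigr)\,dW_t^{(k)},\qquad \rho_0=\rho,
\end{equation}
where $W^{(1)},\dots,W^{(r)}$ are independent Wiener processes and
\[
 \cL(\sigma)=-i[H,\sigma]+\sum_{k=1}^r\Bigl(L_k\sigma L_k^*-\tfrac12L_k^*L_k\sigma-\tfrac12\sigma L_k^*L_k\Bigr).
\]
The experimenter sees only the record $Y=(Y^{(1)},\dots,Y^{(r)})$, given by
\begin{equation}\label{eq:record}
 dY_t^{(k)}=\Tr(L_k\rho_t+\rho_tL_k^*)\,dt+dW_t^{(k)},\qquad Y_0=0.
\end{equation}
We refer to \cite{BG} for the theory of these equations. We call $D=(H,L_1,\dots,L_r)$ a \emph{model} and write $P_T^{D,\rho}$ for the law of the record.

Estimating $D$ from such data has been studied since \cite{Mab,GW}. The review \cite{NG} surveys the subject and notes that a general statistical theory of homodyne measurement is lacking. Guilmin, Rouchon and Tilloy \cite{GRT} fit correlation functions of the record. Kobayashi and Nakajima \cite{KN} use its mean and prove consistency and asymptotic normality for $N$ independent records. They assume that the mean identifies the parameter and that an information matrix is nonsingular. In their qubit example they find a sign that cannot be recovered. This raises a question that precedes the choice of an estimator: \emph{which features of $D$ are present in the law of the record at all?}

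The answer is known if every measurement on the quantum output field is allowed. Gu\c t\u a and Kiukas \cite[Theorem~1]{GK} proved that the stationary output state determines an ergodic model up to a unitary and an energy shift; see \cite{GKG} for recent results in discrete time. A fixed homodyne detector measures only one commuting family of observables of that state. The problem then becomes one of phase retrieval, and their conclusion fails. Identifiability from expectation values, with or without controls, is treated in \cite{BY,ZS,PAWKM}. Equality of trajectory ensembles for different jump unravellings of one master equation is treated in \cite{BMJ}. Realization theory \cite{IAK,MW} and the related observability theory of filters \cite{vH,GPT} reduce equality of two laws to similarity of two minimal linear systems. This tests a given pair of models. It does not say how their Hamiltonians and measurement operators are related, nor which models share a given law.

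We answer these questions for all ergodic models. Theorem~\ref{thm:main} gives a complete invariant of the stationary record, and Theorem~\ref{thm:class} lists the models with a given invariant. Two kinds of information are lost. Compact factors of the Lie algebra generated by the coefficients are invisible. Of the representation of the remaining factors, only the highest \emph{restricted} weight is visible. For a generic system the second loss amounts to complex conjugation, and we obtain a rigidity theorem of Wigner type. For other systems it changes the Hilbert space itself. We also decide when the initial state is identifiable and in which directions the Fisher information vanishes. Non-ergodic models are classified in their stationary regime only, and unmonitored dissipation other than detector loss is not considered.

The key observation is that $\cL$ belongs to the enveloping algebra of this Lie algebra. Uniqueness of the stationary state then forces the observable part of the dynamics to be a single irreducible representation, and positivity identifies which one. Several ingredients come from elsewhere. Lie groups generated by diffusive measurements were studied by Jackson and Caves \cite{JC}. The equivalence of (ii) and (iii) in Theorem~\ref{thm:main} has a discrete-time precedent in Morris's characterization of matrix equilibrium states by spectral radii \cite[Theorem~9]{Mor}. Recovering noncompact factors from such data parallels marked length spectrum rigidity \cite{DK}. The representations that occur are those of the Cartan--Helgason theorem \cite{Kna}.

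Section~\ref{sec:prelim} fixes notation and assumptions, and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proof}. Section~\ref{sec:ex} works out examples, and Appendix~\ref{app} proves three auxiliary lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The number $r\ge1$ of channels is fixed, but the dimension may vary. Objects attached to a second model $D'$ carry a prime. The index $j$ runs over $0,\dots,r$, and $k$ over $1,\dots,r$.

\paragraph{(N1)}
Let $\Herm_d$ be the real space of Hermitian $d\times d$ matrices. For $B\in M_d(\C)$, let $\lambda(B)$ be the largest real part of an eigenvalue of $B$, and put
\[
 \pi(B)\sigma:=B\sigma+\sigma B^*,\qquad\sigma\in\Herm_d .
\]
The map $\pi$ is a representation of $M_d(\C)$ as a real Lie algebra, with kernel $i\R I$. The \emph{generators} of $D$ are
\[
 A_0:=-iH-\tfrac12\sum_k(L_k^*+L_k)L_k,\qquad A_k:=L_k .
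\]
Expanding the squares gives
\begin{equation}\label{eq:L}
 \cL=\pi(A_0)+\tfrac12\sum_k\pi(A_k)^2 .
\end{equation}
A tuple $A=(A_0,\dots,A_r)$ comes from a model if and only if the right-hand side of \eqref{eq:L} takes traceless values. In particular, the restriction of a model to a common invariant subspace of the $A_j$ is a model. Consider the relation
\begin{equation}\label{eq:gauge}
 A_j'=UA_jU^{-1}+ia_jI,\qquad a_j\in\R .
\end{equation}
If it holds with $U$ unitary, we call $D$ and $D'$ \emph{gauge equivalent}. For $U=I$ it reads $L_k'=L_k+ia_kI$ and $H'=H-a_0I-\frac12\sum_ka_k(L_k+L_k^*)$. Allowing $U$ to be antiunitary adds the map $(H,L_k)\mapsto(-\bar H,\bar L_k)$.

\paragraph{(N2)}
Let $\cA$ be the free unital real algebra on $x_0,\dots,x_r$, and put $\ell:=x_0+\frac12\sum_kx_k^2$. Then $\cA$ is also freely generated by $\ell,x_1,\dots,x_r$. A model makes $\Herm_d$ an $\cA$-module, with $x_j$ acting as $\pi(A_j)$ and hence $\ell$ as $\cL$. Define
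\[
 m_{D,\rho}(w):=\Tr(w\rho),\qquad
 \cN:=\{\sigma\in\Herm_d:\Tr(w\sigma)=0\text{ for all }w\in\cA\},\qquad Q:=\Herm_d/\cN .
\]
The submodule $\cN$ is the unobservable space of \cite{vH,GPT}. Let $q:\Herm_d\to Q$ be the quotient map. The trace descends to $Q$, and
\begin{equation}\label{eq:reduced}
 \text{no nonzero submodule of $Q$ or of $Q_\C$ lies in the kernel of $\Tr$.}
\end{equation}
Here and below, the subscript $\C$ denotes complexification.

\paragraph{(N3)}
We recall some facts from \cite[Chapters~V and~VI]{Kna}. Let $\fr g$ be a real semisimple Lie algebra. Choose a Cartan decomposition $\fr k\oplus\fr p$, a maximal abelian subspace $\fr a\subset\fr p$, and a system of positive restricted roots. All such choices are conjugate under inner automorphisms. Let $\fr m$ be the centralizer of $\fr a$ in $\fr k$, let $\fr t$ be maximal abelian in $\fr m$, and let $\fr n$ be the sum of the positive restricted root spaces. Highest weights refer to the Cartan subalgebra $(\fr t+\fr a)_\C$ and to a Borel subalgebra contained in $(\fr m+\fr a+\fr n)_\C$.

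Finite-dimensional representations of $\fr g$ are completely reducible. An irreducible complex representation $V$ has an inner product for which $\fr k$ is skew-adjoint and $\fr p$ is self-adjoint. The restriction $\chi$ of its highest weight to $\fr a$ is its \emph{highest restricted weight}. The corresponding joint eigenspace $V^\chi$ of $\fr a$ is invariant under $\fr m$ and annihilated by $\fr n$. For $a$ in the closed positive chamber, $\chi(a)$ is the largest eigenvalue of $a$ on $V$.

\paragraph{(N4)}
Put $c_j:=d^{-1}\Real\Tr A_j$, and let $B_j$ be the traceless part of $A_j$. Let $\fr h\subset\fr{sl}_d(\C)$ be the \emph{real} Lie algebra generated by $B_0,\dots,B_r$.

Suppose that $A$ is irreducible, that is, the $A_j$ have no common invariant subspace other than $0$ and $\C^d$. Then $\fr h+i\fr h$ is semisimple \cite[\S19.1]{Hum}. The complex span of the radical of $\fr h$ is a solvable ideal of $\fr h+i\fr h$, so $\fr h$ is semisimple too. Write
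\[
 \fr h=\fr s\oplus\fr u,
\]
where $\fr s$ is the sum of the noncompact simple ideals and $\fr u$ the sum of the compact ones. Either may be zero. For $\fr g=\fr h$ we have $\fr a+\fr n\subset\fr s$ and $\fr u\subset\fr m$. The space $\C^d$ is the tensor product of an irreducible representation of $\fr s$ and one of $\fr u$. Let $\chi$ be the highest restricted weight of the first factor, which is also that of $\C^d$. Let $X_j$ be the component of $B_j$ in $\fr s$. We call
\[
 (c_0,\dots,c_r;\ \fr s;\ X_0,\dots,X_r;\ \chi)
\]
the \emph{invariant} of $D$. A nonzero element of $\fr a$ is traceless and diagonalizable with real eigenvalues. Choosing it in the closed positive chamber, we see that
\begin{equation}\label{eq:noncompact}
 \text{every nonzero ideal of $\fr s$ contains some $a\in\fr a$ with }\chi(a)=\lambda(a)>0 .
\end{equation}

\subsection{Assumptions}

\begin{assumption}\label{ass:erg}
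The model is \emph{ergodic}: it has a unique stationary state $\rho_\infty$, and $\rho_\infty$ is positive definite.
\end{assumption}

This is the assumption of \cite{GK}. By \cite[Eq.~(8)]{GK}, it implies
\begin{equation}\label{eq:mix}
 e^{t\cL}\sigma\to(\Tr\sigma)\rho_\infty\qquad(t\to\infty).
\end{equation}

\begin{remark}
Ergodicity is equivalent to irreducibility of $A$. Indeed, put $K:=A_0+\frac12\sum_kA_k^2$, so that $\cL\rho=K\rho+\rho K^*+\sum_kL_k\rho L_k^*$. If $\rho$ is stationary and $\rho v=0$, then $\langle v,(\cL\rho)v\rangle=0$ gives $\rho L_k^*v=0$, and then $\rho K^*v=0$. So the support of a stationary state is invariant under $A$. If $A$ is irreducible, all stationary states are therefore positive definite. There is only one, since a line through two of them would contain a singular one. Conversely, every nonzero invariant subspace carries a stationary state.
\end{remark}

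\begin{assumption}\label{ass:full}
$d\ge2$ and $\fr h=\fr{sl}_d(\C)$.
\end{assumption}

Assumption~\ref{ass:full} implies Assumption~\ref{ass:erg}. The next condition is used only for data sampled with step $\Delta$.

\begin{assumption}\label{ass:nyq}
Every eigenvalue $z$ of $\cL$ satisfies $\Delta|\Imag z|<\pi$.
\end{assumption}

\section{Main results}\label{sec:main}

\subsection{Continuously observed case}
Throughout, $T>0$ is arbitrary.

\begin{theorem}\label{thm:main}
Let $D$ and $D'$ be ergodic models of any dimensions. The following are equivalent.
\begin{itemize}
\item[(i)] $P_T^{D,\rho}=P_T^{D',\rho'}$ for some states $\rho,\rho'$.
\item[(ii)] $P_T^{D,\rho_\infty}=P_T^{D',\rho'_\infty}$.
\item[(iii)] $\lambda(p(A))=\lambda(p(A'))$ for every real Lie polynomial $p$ in $r+1$ variables.
\item[(iv)] The invariants agree: $c_j=c_j'$ for all $j$, and there is an isomorphism of real Lie algebras $\fr s\to\fr s'$ that carries each $X_j$ to $X_j'$ and $\chi$ to $\chi'$.
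\end{itemize}
In this case there is a unique trace-preserving module isomorphism $J:Q\to Q'$, and $P_T^{D,\rho}=P_T^{D',\rho'}$ if and only if $Jq\rho=q'\rho'$.
\end{theorem}

We call such models \emph{record equivalent}. To list them, let $\cR$ be the set of isomorphism classes of irreducible complex representations of $\fr s$ with highest restricted weight $\chi$. A \emph{silent tuple} is an irreducible tuple $G=(G_0,\dots,G_r)$ of traceless skew-Hermitian matrices. The zero tuple of size one is allowed.

\begin{theorem}\label{thm:class}
Let $D$ be ergodic. Then $\cR$ is finite. For $\tau\in\cR$ and a silent tuple $G$, the matrices
\begin{equation}\label{eq:normal}
 c_jI+\tau(X_j)\otimes I+I\otimes G_j
\end{equation}
are simultaneously similar to the generators of an ergodic model $D(\tau,G)$. This gives a bijection from the pairs $(\tau,G)$, with $G$ taken up to unitary equivalence, onto the gauge classes of ergodic models record equivalent to $D$.
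\end{theorem}

In particular, only finitely many of these gauge classes have the least possible dimension. For stationary records, ergodicity can be removed.

\begin{corollary}\label{cor:mix}
Let $\rho$ be a stationary state of an arbitrary model $D$. Then $P_T^{D,\rho}$ is a finite mixture, with positive weights, of the stationary laws of ergodic restrictions of $D$ whose invariants are pairwise different. Two stationary records have the same law if and only if they have the same invariants with the same weights.
\end{corollary}

In the next theorem, nothing is assumed about the competing model except a bound on its dimension.

\begin{theorem}\label{thm:rigid}
\leavevmode
\begin{itemize}
\item[(i)] For every $d\ge2$ and $r\ge1$, outside a proper real algebraic subset of the space of models, $B_1$ and $[B_1,B_0]$ generate $\fr{sl}_d(\C)$ over $\R$. In particular, Assumption~\ref{ass:full} holds generically.
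\item[(ii)] Let $D$ satisfy Assumption~\ref{ass:full}, and let $d'\le d$. Then $P_T^{D,\rho}=P_T^{D',\rho'}$ if and only if \eqref{eq:gauge} and $\rho'=U\rho U^{-1}$ hold for a unitary or antiunitary $U$.
\item[(iii)] Let $D$ be an ergodic qubit whose stationary record is not a Wiener process with constant drift. If $d'\le2$ and $P_T^{D,\rho}=P_T^{D',\rho'}$, then \eqref{eq:gauge} holds for a unitary or antiunitary $U$.
\end{itemize}
\end{theorem}

\begin{remark}
The mean signal used in \cite{KN} cannot achieve this. Fix a known state $\rho\ne I/d$. By the Cayley--Hamilton theorem, the mean is determined by $d^2-1$ coefficients of the characteristic polynomial of $\cL$ and by the $rd^2$ numbers $\Tr(\pi(L_k)\cL^s\rho)$, $0\le s<d^2$. The space of models has dimension $(2r+1)d^2$. Hence the models with the same mean as a generic one form a set of dimension at least $rd^2+1$. The transformations \eqref{eq:gauge} that fix $\rho$ account for at most $r+1+(d-1)^2$ dimensions. So at least $r(d^2-1)-(d-1)^2\ge2(d-1)$ parameters are visible in the record and invisible in its mean.
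\end{remark}

We turn to the infinitesimal problem. Take a $C^1$ curve of pairs of dimension $d$ through $(D,\rho)$, and denote derivatives at this point by a dot. The density of the record with respect to Wiener measure is $p=\Tr\sigma_T>0$, where
\[
 d\sigma_t=\cL\sigma_t\,dt+\sum_k\pi(L_k)\sigma_t\,dY_t^{(k)},\qquad\sigma_0=\rho;
\]
see \cite{BG}. Since this equation is linear, $p$ is differentiable in $L^2$ along the curve. The Fisher information $\cI$ is the integral of $\dot p^2/p$ against Wiener measure. Put
\[
 R:=\cA\rho,\qquad \Phi(B):=q\circ\pi(B)|_R\in\operatorname{Hom}_\R(R,Q).
\]

\begin{theorem}\label{thm:fisher}
Let $D$ be ergodic.
\begin{itemize}
\item[(i)] The map $\rho\mapsto P_T^{D,\rho}$ is injective if and only if $\fr h=i\fr h$.
\item[(ii)] $\cI=0$ if and only if there is $Z\in M_d(\C)$ with
\begin{equation}\label{eq:null}
 \Phi(\dot A_j-[Z,A_j])=0\ \text{ for all }j,\qquad \dot\rho-\pi(Z)\rho\in\cN,\qquad\Tr\circ\,\Phi(Z)=0 .
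\end{equation}
\item[(iii)] If $\fr h=i\fr h$, in particular under Assumption~\ref{ass:full}, then $\cI=0$ exactly in the gauge directions
\[
 \dot A_j=[Z,A_j]+ia_jI,\qquad\dot\rho=[Z,\rho],\qquad Z^*=-Z,\quad a_j\in\R .
\]
\end{itemize}
\end{theorem}

A detector of efficiency $\eta_k\in(0,1]$ outputs $\sqrt{\eta_k}\,Y^{(k)}+\sqrt{1-\eta_k}\,\widetilde W^{(k)}$, where $\widetilde W$ is an independent Wiener process. By Gaussian deconvolution, known efficiencies do not change which laws coincide. A single unknown efficiency is generically identifiable as well.

\begin{proposition}\label{prop:eta}
Let $r=1$, let $D,D'$ be ergodic, and suppose that $\fr s\ne0$ is generated by $X_1$ and $[X_1,X_0]$. If $(D,\rho)$ observed with efficiency $\eta$ and $(D',\rho')$ observed with efficiency $\eta'$ give the same law, then $\eta=\eta'$ and $P_T^{D,\rho}=P_T^{D',\rho'}$.
\end{proposition}

The generating hypothesis is generic by Theorem~\ref{thm:rigid}(i). We do not know whether $\fr s\ne0$ alone suffices.

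\subsection{Discretely observed case}
Let $\Delta=T/n$, and suppose that only the vector of increments
\[
 \Delta Y:=(Y_{s\Delta}-Y_{(s-1)\Delta})_{s=1}^n\in\R^{rn}
\]
is available. Let $\varphi(u):=\E\,e^{iu\cdot\Delta Y}$. By Lemma~\ref{lem:char}, $\varphi$ is computed from deterministic matrix exponentials. The preceding results carry over without refining the mesh.

\begin{theorem}\label{thm:sample}
Let $D,D'$ satisfy Assumption~\ref{ass:nyq}.
\begin{itemize}
\item[(i)] If $n\ge d^2+d'^2$, then $\Delta Y$ has the same law under $(D,\rho)$ and $(D',\rho')$ if and only if $P_T^{D,\rho}=P_T^{D',\rho'}$.
\item[(ii)] If $n\ge2d^2$, then along any $C^1$ curve through $(D,\rho)$ we have $\dot\varphi\equiv0$ if and only if $\cI=0$.
\end{itemize}
\end{theorem}

Now let $\theta\mapsto(D^\theta,\rho^\theta)$ be $C^1$ on a neighbourhood of a compact subset $\Theta$ of a Euclidean space. Let $\hat\varphi_N$ be the empirical characteristic function of $N$ independent copies of $\Delta Y$ drawn under $\theta_0\in\Theta$. Let $\gamma$ be the standard Gaussian measure on $\R^{rn}$. As in empirical characteristic function methods \cite{FM}, let $\hat\theta_N$ be a measurable minimizer of $\|\hat\varphi_N-\varphi_\theta\|_{L^2(\gamma)}$ over $\Theta$. Define
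\[
 \Gamma_{ab}:=\Real\langle\partial_a\varphi_{\theta_0},\partial_b\varphi_{\theta_0}\rangle_{L^2(\gamma)},
\]
and let $\Sigma$ be the covariance matrix of the variables $\Real\langle\partial_a\varphi_{\theta_0},e^{i(\cdot)\cdot\Delta Y}\rangle_{L^2(\gamma)}$. Let $[\theta_0]$ be the set of points of $\Theta$ whose continuous record has the same law as under $\theta_0$.

\begin{corollary}\label{cor:est}
Suppose that $n\ge2d^2$ and that Assumption~\ref{ass:nyq} holds on $\Theta$. Then the distance from $\hat\theta_N$ to $[\theta_0]$ tends to zero almost surely. If moreover $\theta_0$ is interior, $[\theta_0]=\{\theta_0\}$, and $\cI\ne0$ in every nonzero direction at $\theta_0$, then $\sqrt N(\hat\theta_N-\theta_0)$ converges in law to a centered Gaussian vector with covariance $\Gamma^{-1}\Sigma\Gamma^{-1}$.
\end{corollary}

For ergodic families, Theorems~\ref{thm:main} and~\ref{thm:fisher} decide the last two hypotheses. If $D^{\theta_0}$ satisfies Assumption~\ref{ass:full}, they say only that the parametrization fixes the freedom \eqref{eq:gauge}, globally and to first order.

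\section{Proof of the main results}\label{sec:proof}

\subsection{Continuously observed case}
We first pass from laws to the functionals $m_{D,\rho}$. This step does not use ergodicity.

\begin{lemma}\label{lem:mom}
$P_T^{D,\rho}=P_T^{D',\rho'}$ if and only if $m_{D,\rho}=m_{D',\rho'}$. Along a $C^1$ curve, $\cI=0$ if and only if $\dot m=0$.
\end{lemma}

\begin{proof}
If the functionals agree, Lemma~\ref{lem:char} shows that all finite-dimensional distributions agree. For the converse, apply Lemma~\ref{lem:alias}, with $n$ large and $\Delta=T/n$, to
\begin{equation}\label{eq:sum}
 E=\Herm_d\oplus\Herm_{d'},\qquad e=(\rho,\rho'),\qquad f(\sigma,\sigma')=\Tr\sigma-\Tr\sigma' .
\end{equation}
For the second assertion, use
\begin{equation}\label{eq:tangent}
 \begin{gathered}
 E=\Herm_d\oplus\Herm_d,\qquad e=(\rho,\dot\rho),\qquad f(\sigma,\zeta)=\Tr\zeta,\\
 x_j(\sigma,\zeta)=\bigl(\pi(A_j)\sigma,\ \pi(\dot A_j)\sigma+\pi(A_j)\zeta\bigr).
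 \end{gathered}
\end{equation}
By the Leibniz rule, $f(we)=\dot m(w)$. The operator $\ell$ is block triangular with both diagonal blocks equal to $\cL$. Also $f\circ\ell=0$, because $\Tr\circ\,\cL=0$ along the curve.

Now $\cI=0$ means $\dot p=0$. Exponentials of linear combinations of increments are total in $L^2$ of Wiener measure. So $\dot p=0$ if and only if all the quantities \eqref{eq:char} have zero derivative. This holds if $\dot m=0$, and it implies $\dot m=0$ by Lemma~\ref{lem:alias}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
The element $x_j$ acts on $\Herm_d$ as $2c_j+\pi(B_j)$. Hence $\cA$ and $\fr h$ have the same invariant subspaces, and $\fr h$ acts on $Q$. The following proposition is the central step.

\begin{proposition}\label{prop:Q}
Let $D$ be ergodic.
\begin{itemize}
\item[(i)] If $R\subset\Herm_d$ is a submodule containing $\rho_\infty$, every module map $R\to Q$ is a multiple of $q|_R$. The same holds after complexification.
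\item[(ii)] $Q_\C$ is irreducible.
\item[(iii)] $\fr u$ acts trivially on $Q$. As a representation of $\fr s$, the space $Q_\C$ has the highest weight that equals $2\chi$ on $\fr a$ and $0$ on $\fr t$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $S$ be a module map and put $\kappa:=\Tr S\rho_\infty$. Since $e^{t\ell}$ preserves the trace, \eqref{eq:mix} gives
\begin{equation}\label{eq:kappa}
 \Tr S\sigma=\Tr e^{t\ell}S\sigma=\Tr Se^{t\ell}\sigma\longrightarrow\kappa\Tr\sigma .
\end{equation}
So the image of $S-\kappa q$ is a submodule annihilated by the trace. It is zero by \eqref{eq:reduced}. The complex case is identical.

(ii) By complete reducibility, any submodule of $Q_\C$ is the image of a projection $\Pi$ that is a module map. By (i) applied to $\Pi q$, the projection is scalar.

(iii) Apply (N3) to $\fr h$ and $V=\C^d$. Let $v_1,\dots,v_b$ be a basis of $V^\chi$ that is orthonormal for the inner product of (N3). This need not be the physical inner product. Using the physical adjoint, put
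\[
 \omega:=\sum_{s=1}^bv_sv_s^*\in\Herm_d .
\]
Then $\pi(\fr n)\omega=0$, and $\pi(a)\omega=2\chi(a)\omega$ for $a\in\fr a$. If $M\in\fr m$, then $Mv_s=\sum_tM_{ts}v_t$ with $(M_{ts})$ skew-Hermitian. Therefore
\[
 \pi(M)\omega=\sum_{s,t}(M_{ts}+\overline{M_{st}})\,v_tv_s^*=0 .
\]
Since $\Tr\omega>0$, we have $q\omega\ne0$.

The vectors of $Q$ annihilated by the ideal $\fr u$ form a submodule. It contains $q\omega$ because $\fr u\subset\fr m$, so it is all of $Q$ by (ii). Finally, $q\omega$ is a joint eigenvector of $\fr m+\fr a+\fr n$, and hence of the Borel subalgebra. It is therefore a highest weight vector, with the stated weight.
\end{proof}

\begin{lemma}\label{lem:J}
Let $D,D'$ be ergodic and satisfy Theorem~\ref{thm:main}(iv), except possibly for the equality $c_0=c_0'$. Then $c_0=c_0'$, and there is a unique trace-preserving module isomorphism $J:Q\to Q'$. It maps $q\rho_\infty$ to $q'\rho'_\infty$.
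\end{lemma}

\begin{proof}
Identify $\fr s$ with $\fr s'$. By Proposition~\ref{prop:Q}, the representations $Q_\C$ and $Q'_\C$ are irreducible and have the same highest weight. Let $J_1+iJ_2$ be an isomorphism, with $J_1,J_2$ real. The polynomial $\det(J_1+tJ_2)$ is nonzero at $t=i$. So for some real $t$, the map $J:=J_1+tJ_2$ is an isomorphism $Q\to Q'$ of representations of $\fr s$.

On $Q$, the element $x_j$ acts as $2c_j+\pi(X_j)$, and similarly on $Q'$. Hence
\[
 Jx_k=x_kJ,\qquad J\ell=\bigl(\ell+2(c_0-c_0')\bigr)J .
\]
By \eqref{eq:mix}, the largest real part of an eigenvalue of $\ell$ is zero on both $Q$ and $Q'$. Thus $c_0=c_0'$, and $J$ is a module isomorphism. As in \eqref{eq:kappa}, $\Tr\circ J=\kappa\Tr$. Here $\kappa\ne0$ because $J$ is onto, and we rescale so that $\kappa=1$. Then \eqref{eq:mix} gives $Jq\rho_\infty=q'\rho'_\infty$. Uniqueness follows from Proposition~\ref{prop:Q}(i).
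\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Lemma~\ref{lem:mom} throughout.

(i)$\Rightarrow$(ii). The two functionals agree on $w\ell^s$ for all $s$. So $\Tr(we^{t\cL}\rho)=\Tr(we^{t\cL'}\rho')$, and we let $t\to\infty$.

(ii)$\Rightarrow$(iii). A Lie polynomial $p\in\cA$ acts as $\pi(P)$, where $P:=p(A)$. Consequently
\[
 \sum_{s\ge0}\frac{t^s}{s!}\,m_{D,\rho_\infty}(p^s)=\Tr\bigl(e^{tP}\rho_\infty e^{tP^*}\bigr).
\]
Since $\rho_\infty>0$, the right-hand side lies between two positive constant multiples of $\|e^{tP}\|^2$. Its exponential growth rate as $t\to\infty$ is therefore $2\lambda(P)$. The left-hand side is the same for both models.

(iii)$\Rightarrow$(iv). Let $\fr f$ be the free real Lie algebra on the $x_j$. Define Lie homomorphisms $\xi:\fr f\to\fr s$ and $c:\fr f\to\R$ by $\xi(x_j)=X_j$ and $c(x_j)=c_j$. The map $\xi$ is onto. The matrix $p(A)-c(p)I-\xi(p)$ lies in $i\R I+\fr u$, so it commutes with $\xi(p)$ and has imaginary spectrum. Thus (iii) reads
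\begin{equation}\label{eq:abscissa}
 c(p)+\lambda(\xi(p))=c'(p)+\lambda(\xi'(p)),\qquad p\in\fr f .
\end{equation}
For $p\in\ker\xi$, add \eqref{eq:abscissa} for $p$ and for $-p$. This gives $\lambda(\xi'(p))+\lambda(-\xi'(p))=0$. As $\lambda\ge0$ on traceless matrices, $\lambda$ vanishes on the ideal $\xi'(\ker\xi)$ of $\fr s'$. This ideal is zero by \eqref{eq:noncompact}. By symmetry $\ker\xi=\ker\xi'$, so $X_j\mapsto X_j'$ extends to an isomorphism $\fr s\to\fr s'$.

By \eqref{eq:abscissa}, $c=c'$ on $\ker\xi$. Both vanish on $[\fr f,\fr f]$. Since $\fr s=[\fr s,\fr s]$, we have $\fr f=\ker\xi+[\fr f,\fr f]$, and so $c=c'$. Now \eqref{eq:abscissa} says that the isomorphism preserves $\lambda$. Restricting to the positive chamber, we see that it carries $\chi$ to $\chi'$.

(iv)$\Rightarrow$(i) and the last assertion. With $J$ from Lemma~\ref{lem:J},
\[
 m_{D,\rho}(w)-m_{D',\rho'}(w)=\Tr\bigl(w(Jq\rho-q'\rho')\bigr).
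\]
By \eqref{eq:reduced}, this vanishes for all $w$ exactly when $Jq\rho=q'\rho'$. The stationary states satisfy this condition.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:class} and Corollary~\ref{cor:mix}}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Finiteness.} Fix $a$ in the open positive chamber of $\fr a$. All simple roots of $\fr s_\C$ are nonnegative at $a$. Since every simple ideal of $\fr s$ is noncompact, $a$ has a nonzero component in each of them, and hence in each simple factor of $\fr s_\C$. So each factor has a simple root that is positive at $a$. A fundamental weight $\varpi_s$ is a combination of the simple roots of its factor with strictly positive coefficients \cite[\S13]{Hum}. Thus $\varpi_s(a)>0$. The equation $\sum_sn_s\varpi_s(a)=\chi(a)$ has finitely many solutions in nonnegative integers, so $\cR$ is finite.

\emph{Construction.} By \eqref{eq:noncompact}, each $\tau\in\cR$ is faithful. The Lie algebra $\fr u_G$ generated by $G$ is compact, and it is semisimple as in (N4). The subalgebra of $\fr s\oplus\fr u_G$ generated by the pairs $(X_j,G_j)$ projects onto both summands. These have no nonzero common quotient, so by Goursat's lemma the subalgebra is the whole sum. The traceless parts of \eqref{eq:normal} therefore generate
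\[
 \tau(\fr s)\otimes I+I\otimes\fr u_G,
\]
which acts irreducibly. By Lemma~\ref{lem:norm}, after a real shift of $c_0$ the tuple \eqref{eq:normal} is similar to the generators of an ergodic model. By Lemma~\ref{lem:J} the shift is zero. The model is record equivalent to $D$ by Theorem~\ref{thm:main}, and it is unique up to a unitary by Lemma~\ref{lem:norm}.

\emph{Surjectivity.} Let $D'$ be record equivalent to $D$, and identify $\fr s'$ with $\fr s$. After a gauge transformation, all $\Tr A_j'$ are real. The space $\C^{d'}$ is the tensor product of some $\tau\in\cR$ and an irreducible representation of $\fr u'$. The latter is skew-Hermitian in a suitable basis. So $A'$ is similar to a tuple \eqref{eq:normal}, and Lemma~\ref{lem:norm} shows that $D'$ is unitarily equivalent to $D(\tau,G)$.

\emph{Injectivity.} A gauge equivalence between $D(\tau,G)$ and $D(\tau',G')$ has $a_j=0$, because all traces are real. It thus gives a similarity of the two tuples \eqref{eq:normal}. A similarity preserves scalar, noncompact and compact components. So it intertwines $\tau\otimes I$ with $\tau'\otimes I$, and $I\otimes G$ with $I\otimes G'$. Hence $\tau\cong\tau'$ and $G$ is similar to $G'$. Similar irreducible skew-Hermitian tuples are unitarily equivalent by Schur's lemma.
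\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Let $\sigma$ be an extreme point of the set of stationary states. Its support is invariant, so it contains a minimal nonzero invariant subspace. The restriction of $D$ to that subspace is ergodic, with stationary state $\sigma_1$, say. Since $\sigma-\varepsilon\sigma_1\ge0$ for small $\varepsilon>0$, extremality gives $\sigma=\sigma_1$. Writing $\rho$ as a finite convex combination of extreme points and merging record equivalent terms gives the mixture.

Equal weighted invariants give equal laws by Theorem~\ref{thm:main}. For the converse, it suffices by Lemma~\ref{lem:mom} to show that the stationary functionals $m_1,\dots,m_b$ of pairwise inequivalent ergodic models are linearly independent. Their modules $Q_1,\dots,Q_b$ are absolutely irreducible. They are pairwise non-isomorphic, since an isomorphism could be normalized as in Lemma~\ref{lem:J} and would give equal stationary laws. By the density theorem, $\cA$ maps onto $\bigoplus_s\operatorname{End}_\R(Q_s)$. An element acting as the identity on $Q_s$ and as zero on the other modules isolates the coefficient of $m_s$.
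\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rigid}}

\begin{proof}
(i) The models for which generation fails are the common zeros of a family of minors, which are polynomials in the real coordinates of $D$. So one example suffices. Let $L_1$ be diagonal with entries $l_a=(1+i)2^a$, let the other $L_k$ be zero, and let all entries of $H$ equal $1$. The differences $l_a-l_b$ with $a\ne b$ are distinct and non-real, and no two are conjugate. So a real polynomial $g$ with $g(0)=0$ can take arbitrary complex values at them. The matrix $g(\operatorname{ad}B_1)B_0$ lies in the real Lie algebra generated by $B_1$ and $[B_1,B_0]$. Its diagonal is zero, and its other entries are $-i\,g(l_a-l_b)$. That algebra therefore contains all matrices with zero diagonal, and these generate $\fr{sl}_d(\C)$.

(ii) If \eqref{eq:gauge} holds, then $\sigma\mapsto U\sigma U^{-1}$ is a trace-preserving module isomorphism. This proves sufficiency.

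For necessity, we first compute $\cR$. The irreducible complex representations of $\fr{sl}_d(\C)$, viewed as a real Lie algebra, are the products $V_\mu\otimes\overline{V_\nu}$. Here $V_\mu$ is the complex-linear representation with highest weight $\mu$. The space $\fr a$ consists of the real traceless diagonal matrices, and the highest restricted weight of the product is $\mu+\nu$. In our case $\chi$ is a fundamental weight, so $\mu=0$ or $\nu=0$. Thus $\cR=\{\C^d,\overline{\C^d}\}$. Up to gauge, the two models $D(\tau,0)$ are $D$ and its complex conjugate.

Suppose that the laws agree. Let $\rho'_*$ be a limit point of $t^{-1}\int_0^te^{s\cL'}\rho'\,ds$ as $t\to\infty$. It is stationary, and $m_{D',\rho'_*}=m_{D,\rho_\infty}$ as in the proof of (i)$\Rightarrow$(ii) in Theorem~\ref{thm:main}. By Corollary~\ref{cor:mix}, some ergodic restriction of $D'$ is record equivalent to $D$. By Theorem~\ref{thm:class}, its dimension is a multiple of $d$. Since $d'\le d$, the restriction is $D'$ itself and the silent tuple has size one. This proves \eqref{eq:gauge}.

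Finally, $(\Herm_d)_\C\cong\C^d\otimes\overline{\C^d}$ is irreducible, so $\cN=0$. The states $\rho$ and $U^{-1}\rho'U$ give the same law under $D$. Hence they are equal.

(iii) A nonzero real semisimple subalgebra of $\fr{sl}_2(\C)$ is the whole algebra, or is isomorphic to $\fr{sl}_2(\R)$ or to $\fr{su}(2)$. The first case is covered by (ii). In the second, $\fr t=0$, so $\chi$ determines the highest weight and $\cR$ has one element. The argument of (ii) then gives \eqref{eq:gauge}. In the third, $\fr s=0$, so $Q$ is one-dimensional by Proposition~\ref{prop:Q}. On $Q$, the element $\ell$ acts as $0$ and $x_k$ as $2c_k$. By Lemma~\ref{lem:char} the record is then a Wiener process with drift $(2c_k)_k$, which was excluded.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:fisher}}

\begin{proof}
(i) Two states give the same law exactly when their difference lies in $\cN$. Since $\cN$ consists of traceless matrices, injectivity means $\cN=0$. As $\cN\ne\Herm_d$, Proposition~\ref{prop:Q}(ii) shows that this is equivalent to irreducibility of $\C^d\otimes\overline{\C^d}$ under $\fr h_\C$.

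Let $\fr j_1,\fr j_2\subset\fr h_\C$ be the kernels of the actions on the two factors. The element $X\otimes1+X'\otimes i$ acts on them as $X+iX'$ and $\overline{X-iX'}$, respectively. Hence $\fr j_1\cap\fr j_2=0$, and each kernel has complex dimension $\frac12\dim_\R(\fr h\cap i\fr h)$. By Weyl's dimension formula, the tensor product of two nontrivial irreducible representations of a complex simple Lie algebra is reducible. So $\C^d\otimes\overline{\C^d}$ is irreducible if and only if each simple ideal of $\fr h_\C$ lies in $\fr j_1$ or in $\fr j_2$. This means $\fr j_1+\fr j_2=\fr h_\C$. By the dimension count, it is equivalent to $\fr h\cap i\fr h=\fr h$.

(ii) For $w\in\cA$, let $\delta(w)$ be the derivative of $w\rho$ along the curve. Then
\begin{equation}\label{eq:leibniz}
 \delta(1)=\dot\rho,\qquad\delta(x_jw)=\pi(\dot A_j)w\rho+x_j\delta(w),\qquad\dot m(w)=\Tr\delta(w).
\end{equation}
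Suppose that $\cI=0$, so that $\dot m=0$. If $w\rho=0$, then $\delta(vw)=v\delta(w)$ for all $v\in\cA$, and taking traces gives $\delta(w)\in\cN$. We may therefore define a linear map $S:R\to Q$ by $S(w\rho):=q\delta(w)$. It satisfies
\begin{equation}\label{eq:S}
 Sx_j-x_jS=\Phi(\dot A_j),\qquad S\rho=q\dot\rho,\qquad\Tr\circ\,S=0 .
\end{equation}
We claim that $S$ lies in the image of $\Phi$.

The algebra $\fr h$ acts on $\operatorname{Hom}_\R(R,Q)$ by $B\cdot S:=\pi(B)S-S\pi(B)$, and $B\cdot\Phi(Z)=\Phi([B,Z])$. So the image of $\Phi$ is invariant, and it has an invariant complement. Write $S=\Phi(Z)+S_1$ with $S_1$ in the complement. By \eqref{eq:S},
\[
 B_j\cdot S_1=-\Phi(\dot A_j+[B_j,Z]).
\]
The left-hand side lies in the complement and the right-hand side in the image, so both vanish. Thus $S_1$ is a module map. Since $\rho_\infty\in R$ by \eqref{eq:mix}, Proposition~\ref{prop:Q}(i) shows that $S_1$ is a multiple of $q|_R=\Phi(I/2)$. Hence $S_1=0$. With $S=\Phi(Z)$, the relations \eqref{eq:S} are exactly \eqref{eq:null}.

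Conversely, if \eqref{eq:null} holds, then $S:=\Phi(Z)$ satisfies \eqref{eq:S}. Induction on the length of a word, using \eqref{eq:leibniz}, gives $q\delta(w)=S(w\rho)$. Therefore $\dot m=0$.

(iii) Here $\Herm_d$ is irreducible, so $\cN=0$, $R=\Herm_d$ and $\Phi=\pi$. It remains to note that $\ker\pi=i\R I$, and that $\Tr\circ\,\pi(Z)=0$ means $Z^*=-Z$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:eta}}

\begin{proof}
For the inefficient record, \eqref{eq:char} holds with $x_1$ acting as $M:=\sqrt\eta\,\pi(L_1)$ and $\ell$ still acting as $\cL$. This action generates the same algebra of operators as before. So $Q$ is unchanged and irreducible. As in Lemma~\ref{lem:mom}, the two functionals for these actions agree. By \eqref{eq:reduced}, the rule $wq\rho\mapsto wq'\rho'$ defines an isomorphism $Q\to Q'$. We use it to identify the two spaces. Then $M=M'$ and $\cL=\cL'$ on $Q$, that is,
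\begin{equation}\label{eq:eta}
 \pi(A_0)+\frac{M^2}{2\eta}=\pi(A_0')+\frac{M^2}{2\eta'} .
\end{equation}

Let $\fr g':=\R\,\mathrm{id}+\pi(\fr s')$, acting on $Q$. It contains $M$ and $\pi(A_0')$. By \eqref{eq:eta}, it also contains $[M,\pi(A_0)]=[M,\pi(A_0')]$. The generating hypothesis now gives $\pi(\fr s)\subset\fr g'$, and so $\pi(A_0)\in\fr g'$. Suppose that $\eta\ne\eta'$. Then \eqref{eq:eta} gives $M^2\in\fr g'$.

Let $C$ be the image under $q'$ of the positive semidefinite cone. The images of the states form a compact base of $C$, so $C$ has extreme rays. The connected group generated by $\exp\fr g'$ acts by automorphisms of $C$ and permutes these rays. If $v$ lies on an extreme ray, then so does
\[
 e^{M^2/2}v=(2\pi)^{-1/2}\int_\R e^{sM}v\,e^{-s^2/2}\,ds .
\]
The integrand is continuous and takes values in $C$. By extremality, all the vectors $e^{sM}v$ lie on one ray, so $v$ is an eigenvector of $M$. The eigenvalue is constant along the orbit of $v$, which is connected. The orbit spans $Q$ by irreducibility, so $M$ is scalar.

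It follows that $\pi(\fr s)$ consists of scalars on $Q$. It is then zero, because $\fr s=[\fr s,\fr s]$. This contradicts Proposition~\ref{prop:Q}(iii), since $\chi\ne0$ by \eqref{eq:noncompact}. Hence $\eta=\eta'$, and deconvolution gives equality of the ideal laws.
\end{proof}

\subsection{Discretely observed case}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The right-hand side of \eqref{eq:char} is entire in $u$, and its values at imaginary $u$ are determined by $\varphi$. Apply Lemma~\ref{lem:alias} with the given $n$ and $\Delta$ to the module \eqref{eq:sum} for (i), and to the module \eqref{eq:tangent} for (ii). Their dimensions are $d^2+d'^2$ and $2d^2$. We obtain $m_{D,\rho}=m_{D',\rho'}$ and $\dot m=0$, respectively, and Lemma~\ref{lem:mom} concludes. The reverse implications follow from Lemmas~\ref{lem:mom} and~\ref{lem:char}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
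By \eqref{eq:char}, the first $\theta$-derivatives of $\varphi_\theta(u)$ are continuous and bounded by $Ce^{C|u|}$. So $\theta\mapsto\varphi_\theta$ is $C^1$ with values in $L^2(\gamma)$. By the strong law of large numbers in Hilbert space,
\[
 \|\varphi_{\hat\theta_N}-\varphi_{\theta_0}\|\le2\|\hat\varphi_N-\varphi_{\theta_0}\|\to0\qquad\text{a.s.}
\]
Theorem~\ref{thm:sample}(i) then places every limit point of $\hat\theta_N$ in $[\theta_0]$.

Under the additional hypotheses, $\Gamma$ is positive definite by Theorem~\ref{thm:sample}(ii), and $\hat\theta_N$ is eventually interior. The first-order condition at $\hat\theta_N$ gives
\[
 (\Gamma+o(1))\sqrt N(\hat\theta_N-\theta_0)=\Real\bigl\langle\nabla\varphi_{\hat\theta_N},\sqrt N(\hat\varphi_N-\varphi_{\theta_0})\bigr\rangle .
\]
Since $N\,\E\|\hat\varphi_N-\varphi_{\theta_0}\|^2\le1$, replacing $\nabla\varphi_{\hat\theta_N}$ by $\nabla\varphi_{\theta_0}$ changes the right-hand side by $o_P(1)$. The multivariate central limit theorem finishes the proof.
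\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A driven qubit}
We add a detuning $\delta$ to the example of \cite{KN}:
\[
 H=\tfrac12(\alpha\sigma_x+\delta\sigma_z),\qquad L=\beta\sigma_z,\qquad\rho=\tfrac12(I+\sigma_z),\qquad\alpha\beta\ne0 .
\]
Here $B_0=-iH$ and $B_1=\beta\sigma_z$. Two commutations with $B_1$ show that $\fr h$ contains $\sigma_z$, $\sigma_y$ and $i\sigma_x$.

If $\delta\ne0$, then also $i\sigma_z\in\fr h$, and $\fr h=\fr{sl}_2(\C)$. The maps $U$ that fix $\rho$ are the diagonal unitaries, possibly composed with complex conjugation. By Theorem~\ref{thm:rigid}, the record determines exactly $(|\alpha|,\beta,|\delta|)$. In a gauge direction fixing $\rho$, we have $[Z,A_1]=0$ and $[Z,A_0]\in i\R\sigma_y$. So the $3\times3$ Fisher matrix is nonsingular by Theorem~\ref{thm:fisher}(iii).

If $\delta=0$, then $\fr h\cong\fr{sl}_2(\R)$, $\cN=\R\sigma_x$ and $R=\operatorname{span}\{I,\sigma_y,\sigma_z\}$. Since $\pi(i\sigma_z)R\subset\cN$, the Fisher information for the detuning vanishes at resonance. The change of sign of $\alpha$ noted in \cite{KN} is the gauge transformation $U=\sigma_z$, so no estimator can resolve it.

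\subsection{Indistinguishable systems of different dimensions}
Let $r=3$, $H=0$ and $L_k=J_k$, the angular momentum matrices of spin $s>0$. This is the isotropic spin measurement of \cite{JC}. We have $A_0=-s(s+1)I$ and $\fr h\cong\fr{sl}_2(\C)$. Label the complex-linear irreducible representations by their spin. The description in the proof of Theorem~\ref{thm:rigid}(ii) gives
\[
 \cR=\{V_a\otimes\overline{V_b}:a+b=s\}.
\]
So the same stationary record is produced by ergodic systems of all the dimensions $(2a+1)(2b+1)$, and none of them has a silent factor.

For $s=1$ and $a=b=\frac12$, the second system is the four-level atom
\[
 H'=0,\qquad L_k'=\sqrt3\,|0\rangle\langle k|+\tfrac1{\sqrt3}\,|k\rangle\langle0|,\qquad k=1,2,3 .
\]
Indeed, $A_0'=-2I$. A diagonal similarity takes $L_k'$ to $|0\rangle\langle k|+|k\rangle\langle0|$. This is the matrix of $\pi(\sigma_k/2)$ in the basis $I,\sigma_1,\sigma_2,\sigma_3$ of $(\Herm_2)_\C=V_{1/2}\otimes\overline{V_{1/2}}$.

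The two-point function gives a direct check. The stationary states are $I/3$ and $\operatorname{diag}(\frac34,\frac1{12},\frac1{12},\frac1{12})$. Both $\pi(J_k)\rho_\infty=\frac23J_k$ and $\pi(L_k')\rho_\infty'=3^{-1/2}(|0\rangle\langle k|+|k\rangle\langle0|)$ are eigenvectors of the respective Lindblad generators, with eigenvalue $-1$. In both systems one finds
\[
 \Tr(x_le^{t\ell}x_k\rho_\infty)=\tfrac83e^{-t}\delta_{kl}.
\]
By Theorem~\ref{thm:main}, all higher correlations agree too.

\subsection{Partial conjugation}
Every real semisimple Lie algebra is generated by two elements \cite{Kur}. By Lemma~\ref{lem:norm}, each of its faithful irreducible representations therefore arises from a model with $r=1$. In particular, the ambiguity of dimension occurs with a single detector.

Take also $\fr h=\fr{sl}_2(\C)\oplus\fr{sl}_2(\C)$ acting on $\C^2\otimes\C^2$. Either factor can be conjugated separately, so $\cR$ has four elements, all of dimension four. Unitary and antiunitary maps reach only two of the four gauge classes from a given one. Thus Assumption~\ref{ass:full} in Theorem~\ref{thm:rigid}(ii) cannot be replaced by ergodicity, even when the initial state is identifiable.

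\appendix
\section{Auxiliary lemmas}\label{app}

The first lemma is the standard formula for the characteristic operator \cite{BG,GRT}. For $u\in\C^r$ we write $u\cdot x:=\sum_ku^{(k)}x_k$, and all dot products are bilinear.

\begin{lemma}\label{lem:char}
Let $0=t_0<\dots<t_n\le T$, put $h_s:=t_s-t_{s-1}$, and let $u_1,\dots,u_n\in\C^r$. Then
\begin{equation}\label{eq:char}
 \E\exp\sum_{s=1}^n\Bigl(u_s\cdot(Y_{t_s}-Y_{t_{s-1}})-\tfrac12h_s\,u_s\cdot u_s\Bigr)
 =\Tr\bigl(e^{h_n(\ell+u_n\cdot x)}\cdots e^{h_1(\ell+u_1\cdot x)}\rho\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $u(t)=u_s$ on $(t_{s-1},t_s]$, and let $d\mathcal E_t=\mathcal E_t\,u(t)\cdot dY_t$ with $\mathcal E_0=1$. The drift in \eqref{eq:record} is bounded, so $\mathcal E$ has bounded moments of every order on $[0,t_n]$. By It\^o's formula and \eqref{eq:sme}, $\mathcal E_t\rho_t-\int_0^t(\ell+u(s)\cdot x)\mathcal E_s\rho_s\,ds$ is a martingale. Take expectations, solve the resulting linear equation, and take the trace.
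\end{proof}

\begin{lemma}\label{lem:alias}
Let $E$ be a finite-dimensional real $\cA$-module, let $e\in E$, and let $f$ be a linear functional with $f\circ\ell=0$. Suppose that $n\ge\dim E$ and that $\Delta|\Imag z|<\pi$ for every eigenvalue $z$ of $\ell$ on $E$. Put $F(u):=\exp\Delta(\ell+u\cdot x)$. If
\[
 f\bigl(F(u_n)\cdots F(u_1)e\bigr)=0\qquad\text{for all }u_1,\dots,u_n\in\R^r,
\]
then $f(we)=0$ for all $w\in\cA$.
\end{lemma}

\begin{proof}
Since $f\circ F(0)=f$, the hypothesis also holds for products of fewer than $n$ factors. Let $E_0:=\R e$ and $E_{s+1}:=E_s+\sum_uF(u)E_s$. Then $f$ vanishes on $E_n$. The chain is constant as soon as two consecutive terms agree. So $E_n$ is invariant under all $F(u)$.

For small $u$, the spectrum of $\Delta(\ell+u\cdot x)$ lies in the strip $|\Imag z|<\pi$. This operator is then the principal logarithm of $F(u)$, which is a real polynomial in $F(u)$. Hence $E_n$ is invariant under $\ell$ and all $x_k$, and $\cA e\subset E_n$.
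\end{proof}

The last lemma is a version of the usual Perron--Frobenius normalization of a completely positive map \cite{EH}.

\begin{lemma}\label{lem:norm}
For every irreducible tuple $(A_0,\dots,A_r)$ there is $s\in\R$ such that $(A_0-sI,A_1,\dots,A_r)$ is similar to the generators of an ergodic model. Two ergodic models with similar generators are unitarily equivalent.
\end{lemma}

\begin{proof}
Put $K:=A_0+\frac12\sum_kA_k^2$ and
\[
 \cL^\dagger(P):=K^*P+PK+\sum_kA_k^*PA_k .
\]
This operator generates a positive semigroup, so its resolvent at a large real point preserves the positive semidefinite cone. By Brouwer's theorem there is a nonzero $P\ge0$ with $\cL^\dagger(P)=2sP$ for some real $s$. If $Pv=0$, then $\langle v,\cL^\dagger(P)v\rangle=0$ gives $PA_kv=0$, and then $PKv=0$. By irreducibility, $P>0$. Conjugating $(A_0-sI,A_1,\dots,A_r)$ by $P^{1/2}$ yields an irreducible tuple with $\cL^\dagger(I)=0$. By (N1), it comes from a model.

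Now let $A_j'=VA_jV^{-1}$ for two ergodic models. Then $\cL^\dagger(V^*V)=V^*\cL'^\dagger(I)V=0$. By the dual form of \eqref{eq:mix}, $V^*V$ is scalar. So $V$ is a multiple of a unitary.
\end{proof}

\end{document}
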